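# A Brézis–Lions Theorem in Banach Spaces for the Mann Type Proximal Algorithm with Perturbed Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $m$-accretive operator with a zero and with resolvents $J_c$. We study the algorithm $x_n=(1-\alpha_n)x_{n-1}+\alpha_n(J_{c_n}x_{n-1}+e_n)-\gamma_nF(x_{n-1})$, where $\alpha_n\in[0,1]$, $c_n>0$, $\gamma_n\ge0$, $F$ has linear growth and $\sum(\alpha_n\|e_n\|+\gamma_n)<\infty$. In a uniformly convex Banach space, the condition $\sum\alpha_n\min\{c_n,1\}^2=\infty$ implies $x_n-J_1x_n\to0$. It implies weak convergence to a zero if, in addition, the space has Opial's property or its dual has the Kadec–Klee property. Whenever the condition fails, both conclusions fail for a linear operator in the Euclidean plane. For the algorithm without relaxation or perturbation, we find the exact worst-case residual over all Banach spaces, for every sequence of steps. It is at most twice the Hilbert space bound of Brézis and Lions.

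## 1. Introduction

Let $X$ be a real Banach space and let $A$ be an $m$-accretive operator in $X$, with resolvents $J_c=(I+cA)^{-1}$ and zero set $\Omega=A^{-1}(0)$. The proximal point algorithm [1] seeks a point of $\Omega$ through the iteration

$$x_n=J_{c_n}x_{n-1},\qquad n\ge1. \tag{1.1}$$

In Hilbert spaces, the admissible steps have been known since 1978.

**Theorem 1.1** (Brézis and Lions [2]). *If $X$ is a Hilbert space and $p\in\Omega$, then the sequence (1.1) satisfies*

$$\frac{\|x_n-x_{n-1}\|}{c_n}\le\frac{\|x_0-p\|}{(c_1^2+\dots+c_n^2)^{1/2}}.$$

*If $\sum c_n^2=\infty$, it converges weakly to a point of $\Omega$.*

The usual proof adds up the decreases of the distance to $p$. In a Banach space, these decreases depend on the modulus of convexity. The resulting theorems therefore keep the steps away from zero, or assume a modulus of power type $q$ together with $\sum c_n^q=\infty$; see [3–5]. They do not cover $c_n=n^{-1/2}$ in $L^q$ for any $q>2$. For constant steps, Reich and Shafrir [6] proved asymptotic regularity in every Banach space.

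Combining (1.1) with Mann's averaging [7], computational errors and a perturbed mapping $F:X\to X$ gives

$$x_n=(1-\alpha_n)x_{n-1}+\alpha_n(J_{c_n}x_{n-1}+e_n)-\gamma_nF(x_{n-1}),\qquad n\ge1. \tag{1.2}$$

Throughout, $\alpha_n\in[0,1]$, $c_n>0$ and $\gamma_n\ge0$. Our assumption on the perturbations is

$$\sum_n\alpha_n\|e_n\|<\infty,\qquad \sum_n\gamma_n<\infty,\qquad \sup_{x\in X}\frac{\|F(x)\|}{1+\|x\|}<\infty. \tag{1.3}$$

The robustness of such algorithms was studied by Combettes [8], Marino and Xu [9], and Kim and Xu [10]. Ceng, Liou and Yao added the mapping $F$. In our notation, their result reads as follows.

**Theorem 1.2** (see [11, Theorem 4.2]). *Let $X$ be uniformly convex, and suppose that $X$ has Opial's property or $X^*$ has the Kadec–Klee property. Let $\Omega\ne\emptyset$, and let $F$ be $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive with $\delta+\lambda\ge1$. Assume (1.3), $\gamma_n\le1-\alpha_n$, and*

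(a) $\sum\alpha_n(1-\alpha_n)=\infty$;

(b) $0<\inf c_n\le\sup c_n<\infty$;

(c) $\sum|c_{n+1}-c_n|<\infty$.

*Then the sequence (1.2) converges weakly to a point of $\Omega$.*

We determine exactly which parameters can replace (a)–(c). By Theorem 3.3, the necessary and sufficient condition is

$$\sum_{n=1}^\infty\alpha_n\min\{c_n,1\}^2=\infty. \tag{1.4}$$

Necessity refers to the validity of the theorem for all operators; a particular operator may need less. The condition involves neither the modulus of convexity nor any regularity of the parameters. For $\alpha_n\equiv1$ it is the condition of Brézis and Lions. For general $\alpha_n$ we have not found it in the literature even in Hilbert spaces, where the standard theorem of Eckstein and Bertsekas [12] keeps both $\alpha_n$ and $c_n$ away from zero.

Section 4 drops uniform convexity. We show that, in every Banach space, the sequence (1.1) satisfies

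$$\frac{\|x_n-x_{n-1}\|}{c_n}\le K_n\|x_0-p\|\quad(p\in\Omega),\qquad K_n:=\frac4\pi\int_0^\infty\prod_{k=1}^n\frac1{1+c_k^2t^2}\,dt. \tag{1.5}$$

Here $K_n\le2(\sum_{k\le n}c_k^2)^{-1/2}$. Over the class of all Banach spaces, $K_n$ is the best constant for every $n$ and every choice of steps. We also obtain a rate for the unperturbed relaxed algorithm when $\{c_n\}$ is bounded and either $\inf\alpha_n>0$ or $\inf c_n>0$. An example shows that (1.4) alone is not sufficient in arbitrary Banach spaces.

In our proofs, the square in (1.4) arises as the variance of a random waiting time. Several ingredients are borrowed. Two-index recursions for resolvents go back to Crandall and Liggett [13] and Kobayashi [14]. Baillon and Bruck [15] related Mann's iteration of one nonexpansive mapping to random walks, and Cominetti, Soto and Vaisman [16] expressed this as a pursuit; see [17] for errors. Our extremal example follows the idea of Bravo and Cominetti [18] of using one coordinate for each pair of iterates. The new step is to give the walkers waiting times of mean $c_k$. With relaxation, a capture then leaves a remainder. In the proof of asymptotic regularity, uniform convexity is needed only to control these remainders and the steps $c_k>1$.

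We write $\rightharpoonup$ for weak convergence and $\omega_w(x_n)$ for the set of weak subsequential limits of $\{x_n\}$.

## 2. Preliminaries

An operator $A$ is *accretive* if

$$\|x-y\|\le\|x-y+t(v-w)\|\qquad(v\in Ax,\ w\in Ay,\ t>0). \tag{2.1}$$

It is *$m$-accretive* if, moreover, $I+cA$ is onto for every $c>0$. Then $J_c:X\to X$ is nonexpansive and has fixed point set $\Omega$. If $T:X\to X$ is nonexpansive, every positive multiple of $I-T$ is $m$-accretive.

For $c\ge1$, the resolvent identity $J_cx=J_1(c^{-1}x+(1-c^{-1})J_cx)$ gives

$$\|J_cx-J_1x\|\le\|x-J_cx\|,\qquad \|x-J_1x\|\le2\|x-J_cx\|. \tag{2.2}$$

A space has the *Kadec–Klee (KK) property* if $z_n\rightharpoonup z$ and $\|z_n\|\to\|z\|$ force $z_n\to z$. It has *Opial's property* if $z_n\rightharpoonup z$ forces $\limsup\|z_n-z\|<\limsup\|z_n-y\|$ for every $y\ne z$.

**Proposition 2.1.** *Let $X$ be uniformly convex.*

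(i) (See [19].) *If $T:X\to X$ is nonexpansive, $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, then $Tz=z$.*

(ii) (See [20].) *For each bounded closed convex set $C$, there is a continuous, strictly increasing, convex function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ such that*

$$\psi\big(\|S(tx+(1-t)y)-tSx-(1-t)Sy\|\big)\le\|x-y\|-\|Sx-Sy\|$$

*for all nonexpansive $S:C\to X$, all $x,y\in C$ and all $t\in[0,1]$.*

(iii) (See [21, Lemma 3.2].) *Suppose that $X^*$ has the KK property, $\{z_n\}$ is bounded and $p,q\in\omega_w(z_n)$. If $\lim_n\|tz_n+(1-t)p-q\|$ exists for every $t\in[0,1]$, then $p=q$.*

We also use Harris's inequality [22]: two square-integrable, coordinatewise nondecreasing functions of finitely many independent real random variables have nonnegative covariance.

Put $T_n=(1-\alpha_n)I+\alpha_nJ_{c_n}$. We call a sequence $\{x_n\}_{n\ge m}$ *exact* if $x_n=T_nx_{n-1}$ for $n>m$. For an exact sequence we write

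$$y_n=J_{c_n}x_{n-1},\qquad r_n=\|x_{n-1}-y_n\|.$$

For $p\in\Omega$, both $\|y_n-p\|$ and $\|x_n-p\|$ are at most $\|x_{n-1}-p\|$.

The following reduction to exact sequences is of a standard type; compare [23].

**Lemma 2.2.** *Assume $\Omega\ne\emptyset$ and (1.3). Consider any one of these three properties: $x_n-J_1x_n\to0$; weak convergence to a point of $\Omega$; strong convergence to a point of $\Omega$. If every exact sequence, with any starting index, has that property, then so does the sequence (1.2).*

*Proof.* Fix $p\in\Omega$. For some constant $M$,

$$\|x_n-p\|\le(1+M\gamma_n)\|x_{n-1}-p\|+M\gamma_n+\alpha_n\|e_n\|.$$

Thus $\{x_n\}$ is bounded, and $\varepsilon_m:=\sum_{n>m}\|x_n-T_nx_{n-1}\|\to0$. Let $\{x_n^{(m)}\}_{n\ge m}$ be the exact sequence starting at $x_m$. Since each $T_n$ is nonexpansive, $\|x_n-x_n^{(m)}\|\le\varepsilon_m$ for all $n\ge m$. This proves the assertion for the first property.

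For the other two, let $p_m\in\Omega$ be the limit of $x_n^{(m)}$. Then $\|p_m-p_l\|\le\varepsilon_m+\varepsilon_l$, so $p_m$ converges in norm to some $q\in\Omega$. The uniform approximation above shows that $x_n$ converges to $q$ in the required sense. □

## 3. Robustness of the Mann Type Algorithm under the Exact Condition

We first prove an inequality that holds in every Banach space. In the next two statements, $n\ge1$ and $h>0$ are fixed, and

$$2h\le c_k\le1,\quad \theta_k:=\frac h{c_k}\quad(1\le k\le n+1),\qquad \tau:=\sum_{k=1}^n\alpha_kc_k^2>0. \tag{3.1}$$

Let $\nu(\alpha,\theta)$ be the law that gives mass $1-\alpha$ to $0$ and mass $\alpha\theta(1-\theta)^{i-1}$ to each integer $i\ge1$.

**Lemma 3.1.** *Assume (3.1). Let $N_k$ and $N_k'$ have law $\nu(\alpha_k,\theta_k)$ for $1\le k\le n$, let $N_{n+1}$ have law $\nu(1,\theta_{n+1})$, and let all these variables be independent. Put*

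$$L_j=hN_{n+1}+h\sum_{k=j}^n(N_k-N_k'),\qquad 1\le j\le n+1.$$

*Then the event $U=\{L_j\ge0\text{ for all }j\}$ has probability at most $8/\sqrt\tau$.*

*Proof.* We may assume that $\tau\ge48$, since otherwise the bound exceeds $1$.

The sequence $L_{n+1},L_n,\dots,L_1$ is a martingale with mean $c_{n+1}\le1$. Stop it at its first negative value. If it has not stopped before index $j$, then it stops at $j$ precisely when $N_j'$ exceeds the nonnegative integer $L_{j+1}/h+N_j$. The geometric law has no memory, so the conditional mean of $-L_j$, given that it stops at $j$, is $h/\theta_j=c_j\le1$. Optional stopping gives

$$\mathbb E[L_1^+\mathbf 1_U]\le2.$$

Both $L_1^+$ and $\mathbf 1_U$ are nondecreasing functions of the independent variables $N_{n+1}$ and $N_k-N_k'$. Hence Harris's inequality yields

$$\mathbb P(U)\,\mathbb EL_1^+\le2. \tag{3.2}$$

Let $S=h\sum_{k\le n}(N_k-N_k')$ and $V=\mathbb ES^2$. The moments of the geometric law give

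$$\operatorname{Var}(hN_k)=\alpha_kc_k^2(2-\theta_k-\alpha_k)\ge\tfrac12\alpha_kc_k^2,\qquad \mathbb E(hN_k)^4\le24\alpha_kc_k^4.$$

Thus $V\ge\tau$. Since $(N_k-N_k')^4\le N_k^4+(N_k')^4$, we also have

$$\mathbb ES^4\le3V^2+48\tau\le4V^2.$$

By Hölder's inequality, $\mathbb E|S|\ge V^{3/2}(\mathbb ES^4)^{-1/2}\ge\sqrt\tau/2$. As $S$ is symmetric, $\mathbb EL_1^+\ge\mathbb ES^+\ge\sqrt\tau/4$. Now apply (3.2). □

**Proposition 3.2.** *Let $X$ be any Banach space, let $p\in\Omega$, and let $\{x_k\}$ be exact with $\|x_0-p\|\le R$. Under (3.1), there are numbers $\pi_j\in[0,\alpha_j]$ with $\sum_{j=1}^n\pi_j\le1$ such that*

$$\|x_n-J_{c_{n+1}}x_n\|\le\frac{16R}{\sqrt\tau}+\sum_{j=1}^n\pi_j\,|1-\alpha_j-\theta_j|\,r_j. \tag{3.3}$$

*Proof.* Put $y_0=x_0$, and put $u_k=(1-\theta_k)y_k+\theta_kx_{k-1}$ for $k\ge1$. Since $(x_{k-1}-y_k)/c_k\in Ay_k$, inequality (2.1) with $t=h$ gives

$$\|y_k-y_m\|\le\|u_k-u_m\|\qquad(k>m\ge1). \tag{3.4}$$

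Also,

$$\|x_m-u_m\|=|1-\alpha_m-\theta_m|\,r_m. \tag{3.5}$$

Two independent walkers, a pursuer and a leader, move down the sites $n+1,n,\dots,0$. To *scan from $i$* means to visit $i,i-1,\dots,1$ in turn, halting at each site $j$ with probability $\alpha_j$, and to halt at $0$ if none of these sites is chosen. In one round, a walker at $k\ge1$ stays there with probability $1-\theta_k$, and otherwise scans from $k-1$. The pursuer starts at $n+1$. The leader's initial site is obtained by scanning from $n$.

Suppose that the pursuer is at $k$ and the leader is at $m$, with $k>m\ge1$. Give this position the value $\|y_k-y_m\|$. In the next round, the pursuer moves first.

- If it moves to a site $\le m$, the game ends by *capture at $m$*, with value $\|x_m-u_m\|$.
- Otherwise the leader makes its move.

If the leader is at $0$, initially or after a move, the game ends by *escape*. The value is then $\|y_k-y_0\|\le2R$, where $k$ is the pursuer's site at that time.

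We claim that the value is a submartingale. Expanding $x_j=\alpha_jy_j+(1-\alpha_j)x_{j-1}$ repeatedly expresses $u_k$ as a convex combination of

$$y_k,\ y_{k-1},\ \dots,\ y_{m+1},\ x_m.$$

The coefficient of $y_j$ is the probability that the pursuer's next site is $j$, and the coefficient of $x_m$ is the probability of capture. In the same way, $u_m$ is the mean of $y_j$ over the leader's next site $j$. The claim follows from (3.4) and two applications of the convexity of the norm.

Likewise, $x_n$ is the mean of $y_j$ over the leader's initial site. Hence $\|y_{n+1}-x_n\|$ is at most the expected initial value. The values are bounded and the game ends almost surely. Let $\pi_j$ be the probability of capture at $j$. By (3.5),

$$\|y_{n+1}-x_n\|\le2R\,\mathbb P(\text{escape})+\sum_{j=1}^n\pi_j|1-\alpha_j-\theta_j|r_j.$$

Clearly $\sum\pi_j\le1$. Capture at $j$ requires the leader to halt at $j$, so $\pi_j\le\alpha_j$.

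Finally, let both walkers continue to $0$ regardless of the outcome. The numbers of rounds that the pursuer and the leader spend at the positive sites have the joint law of the variables $N_k$ and $N_k'$ in Lemma 3.1. The pursuer is first below $j$ after $\sum_{k=j}^{n+1}N_k$ rounds, and the leader after $\sum_{k=j}^nN_k'$ rounds. In an escape, the leader gets below every $j\ge1$ no later than the pursuer. Thus escape implies $U$, and Lemma 3.1 gives (3.3). □

We come to the main theorem.

**Theorem 3.3.** *Let $\alpha_n\in[0,1]$ and $c_n>0$.*

(i) *Suppose that (1.4) holds. Let $X$ be uniformly convex, let $A$ be $m$-accretive with $\Omega\ne\emptyset$, and assume (1.3). Then every sequence (1.2) satisfies $x_n-J_1x_n\to0$. If, in addition, $X$ has Opial's property or $X^*$ has the KK property, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

(ii) *Suppose that (1.4) fails. Let $X$ be the Euclidean plane, or the space $L^q$ of the circle with $1<q<\infty$. Then there are a linear $m$-accretive operator in $X$ and an exact sequence such that $\inf_n\|x_n-J_1x_n\|>0$ and $\omega_w(x_n)\cap\Omega=\emptyset$.*

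*Proof.* (i) Condition (1.4) is unaffected by a shift of the index. By Lemma 2.2, it suffices to treat an exact sequence $\{x_n\}_{n\ge0}$. Fix $p\in\Omega$ and $R>\|x_0-p\|$.

*Step 1: large residuals have finite total weight.* Fix $\varepsilon\in(0,2R)$, and let $\delta_X$ be the modulus of convexity. Suppose that $r_k>\varepsilon$. Then $\varepsilon/2\le\|x_{k-1}-p\|\le R$. By (2.1) with $t=c_k/2$ and uniform convexity,

$$\|y_k-p\|\le\Big\|\frac{x_{k-1}+y_k}2-p\Big\|\le\|x_{k-1}-p\|-\frac\varepsilon2\,\delta_X\Big(\frac\varepsilon R\Big).$$

Consequently, $\|x_k-p\|\le\|x_{k-1}-p\|-\frac12\alpha_k\varepsilon\,\delta_X(\varepsilon/R)$. The distance to $p$ does not increase at the other indices. Therefore

$$b_m:=\sum_{k>m,\ r_k>\varepsilon}\alpha_k\longrightarrow0\qquad(m\to\infty). \tag{3.6}$$

*Step 2: $x_n-J_1x_n\to0$.* Put $\bar c_k=\min\{c_k,1\}$ and fix $\Lambda\ge1$. For large $n$, let $m=m(n)$ be the largest index for which $\sum_{k=m+1}^n\alpha_k\bar c_k^2\ge\Lambda$. This sum is at most $\Lambda+1$. By (1.4), $m(n)\to\infty$.

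Define an auxiliary sequence with truncated steps:

$$\bar x_m=x_m,\qquad \bar x_k=(1-\alpha_k)\bar x_{k-1}+\alpha_kJ_{\bar c_k}\bar x_{k-1}\quad(m<k\le n).$$

Nonexpansiveness, (2.2) and the bound $r_j\le2R$ give, for $m\le k\le n$,

$$\|\bar x_k-x_k\|\le\eta:=\sum_{m<j\le n,\ c_j>1}\alpha_jr_j\le(\Lambda+1)\varepsilon+2Rb_m. \tag{3.7}$$

Using (2.2) again,

$$\|\bar x_{k-1}-J_{\bar c_k}\bar x_{k-1}\|\le2\eta+2r_k\qquad(m<k\le n).$$

Apply Proposition 3.2 to $\bar x_m,\dots,\bar x_n$, with final resolvent parameter $1$ and any admissible $h$. The factors $|1-\alpha_j-\theta_j|$ are at most $1$. Since $\pi_j\le\alpha_j$ and $\sum\pi_j\le1$, we have $\sum_{m<j\le n}\pi_jr_j\le\varepsilon+2Rb_m$. It follows that

$$\|x_n-J_1x_n\|\le2\eta+\|\bar x_n-J_1\bar x_n\|\le\frac{16R}{\sqrt\Lambda}+4\eta+2\varepsilon+4Rb_m.$$

By (3.6) and (3.7),

$$\limsup_{n\to\infty}\|x_n-J_1x_n\|\le\frac{16R}{\sqrt\Lambda}+(4\Lambda+6)\varepsilon.$$

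Let $\varepsilon\to0$ and then $\Lambda\to\infty$.

*Step 3: weak convergence.* This part follows [4, 10, 11]. The sequence is bounded, $X$ is reflexive, and $\omega_w(x_n)\subset\Omega$ by Proposition 2.1(i). It remains to show that any two points $p,q\in\omega_w(x_n)$ coincide.

Both $\lim\|x_n-p\|$ and $\lim\|x_n-q\|$ exist. If $X$ has Opial's property and $p\ne q$, each of these limits is strictly smaller than the other, which is impossible.

Suppose instead that $X^*$ has the KK property. For $t\in[0,1]$, put $a_n=\|tx_n+(1-t)p-q\|$. Apply Proposition 2.1(ii), on a ball containing $p$ and the sequence, to $S=T_{n+l}\cdots T_{n+1}$. Since $S$ fixes $p$ and $q$,

$$a_{n+l}\le a_n+\psi^{-1}\big(\|x_n-p\|-\|x_{n+l}-p\|\big).$$

Hence $\limsup a_n\le\liminf a_n$, and Proposition 2.1(iii) gives $p=q$.

(ii) Identify the plane with $\mathbb C$, and take $Az=iz$ and $x_0=1$. Then $\Omega=\{0\}$ and

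$$|x_n|^2=\prod_{k=1}^n\Big(1-\frac{\alpha_k(2-\alpha_k)c_k^2}{1+c_k^2}\Big).$$

Every factor is positive. Since (1.4) fails, the product has a positive limit. As $|x_n-J_1x_n|=|x_n|/\sqrt2$, both assertions follow.

In $L^q$ of the circle, take $Af=f'$ on the periodic Sobolev space $W^{1,q}$. This operator is $m$-accretive because translations form a strongly continuous group of isometries. Its zeros are the constants. On the span of $\cos$ and $\sin$ it acts as the rotation just considered, so the same sequence works. □

## 4. The Case Where the Banach Space Is Arbitrary

Without relaxation, the pursuit leaves no remainder when the waiting times are exponential, and its outcome can be computed exactly.

Let $E_1,E_2,\dots,E_1',E_2',\dots$ be independent exponential variables of mean $1$. For arbitrary positive steps $c_j$, put

$$\sigma_k=\sum_{j\le k}c_jE_j,\qquad \sigma_k'=\sum_{j\le k}c_jE_j'.$$

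Define a symmetric function $d$ by $d(0,0)=0$ and

$$d(k,m)=2\,\mathbb P(\sigma_k>\sigma_m')-1\qquad(k\ge m\ge0,\ k\ge1).$$

Thus $d(m,m)=0$, and $d(k,0)=1$ for $k\ge1$.

**Lemma 4.1.** *There are positive numbers $G(k,m)$, $k\ge m\ge1$, strictly decreasing in $k$, such that $G(n,n)=K_n/2$ and*

$$d(k,m)-d(k-1,m)=c_kG(k,m)\qquad(k>m\ge1), \tag{4.1}$$

$$d(k,m-1)-d(k,m)=c_mG(k,m)\qquad(k\ge m\ge1). \tag{4.2}$$

*The function $d$ is a metric bounded by $1$, and its triangle inequalities are strict for distinct points. Moreover,*

$$d(k-1,m)+d(k,m-1)<d(k,m)+d(k-1,m-1)\qquad(k>m\ge1). \tag{4.3}$$

*Proof.* The density $g_m$ of $\sigma_m-\sigma_m'$ is a convolution of Laplace densities. It is continuous, positive, even and log-concave. In particular, it is nonincreasing on $[0,\infty)$ and tends to $0$. Set

$$G(k,m)=2\,\mathbb E\,g_m(\sigma_k-\sigma_m).$$

This is twice the density of $\sigma_k-\sigma_m'$ at $0$. It decreases strictly in $k$, because $\mathbb Eg_m(s+cE_1)<g_m(s)$ for $s\ge0$ and $c>0$. The characteristic function of $\sigma_n-\sigma_n'$ is $\prod_{k\le n}(1+c_k^2t^2)^{-1}$, so Fourier inversion gives $G(n,n)=2g_n(0)=K_n/2$.

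Let $W$ have no atoms, and let $E$ be an independent exponential variable of mean $1$. Then

$$\mathbb P(W+cE>0)-\mathbb P(W>0)=\mathbb E\big[e^{W/c}\mathbf 1_{W\le0}\big].$$

The right side is $c$ times the value at $0$ of the continuous density of $W+cE$. Taking $W=\sigma_{k-1}-\sigma_m'$ and $c=c_k$ proves (4.1). Taking $W=\sigma_{m-1}'-\sigma_k$ and $c=c_m$ proves (4.2).

By (4.2), $d$ is positive off the diagonal. Let $k>l>m\ge0$. Equations (4.1) and (4.2), together with $d(k,0)=d(l,0)=1$, show that $d(k,m)$ is the largest of the three distances between these points. Furthermore,

$$d(k,m)-d(k,l)=\sum_{j=m+1}^lc_jG(k,j)<\sum_{j=m+1}^lc_jG(l,j)=d(l,m).$$

This proves the strict triangle inequalities. Finally, by (4.2), the right side of (4.3) exceeds its left side by $c_m\big(G(k-1,m)-G(k,m)\big)>0$. □

**Theorem 4.2.** *Let $c_1,c_2,\dots$ be positive, let $s_n=(\sum_{k\le n}c_k^2)^{1/2}$, and define $K_n$ by (1.5). Then*

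$$\frac2{\sqrt\pi\,s_n}\le K_n\le\frac2{s_n}. \tag{4.4}$$

(i) *For every $m$-accretive operator $A$ in any Banach space, and whenever $w\in Az$, the sequence (1.1) satisfies*

$$\frac{\|x_n-x_{n-1}\|}{c_n}\le\|w\|+K_n\|x_0-z\|. \tag{4.5}$$

*In particular, (1.5) holds. If $\sum c_n^2=\infty$, the left side of (4.5) tends to the distance from $0$ to the range of $A$, whether or not $A$ has a zero.*

(ii) *For every $N\ge1$ and $\varepsilon>0$, there are a finite-dimensional space with the maximum norm, a Lipschitz $m$-accretive operator $A$ on it with $A0=0$, and a point $x_0\ne0$, such that the sequence (1.1) satisfies*

$$\frac{\|x_n-x_{n-1}\|}{c_n}\ge(1-\varepsilon)K_n\|x_0\|\qquad(1\le n\le N).$$

*Proof.* The bounds (4.4) follow from

$$1+s_n^2t^2\le\prod_{k\le n}(1+c_k^2t^2)\le e^{s_n^2t^2}.$$

(i) Put $v_k=(x_{k-1}-x_k)/c_k\in Ax_k$. For $k>m\ge1$, inequality (2.1) with $t=c_kc_m/(c_k+c_m)$ gives the recursion of [13, 14]:

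$$(c_k+c_m)\|x_k-x_m\|\le c_m\|x_{k-1}-x_m\|+c_k\|x_k-x_{m-1}\|. \tag{4.6}$$

Let $t_k=\sum_{j\le k}c_j$, and put

$$B(k,m)=2\|x_0-z\|\,d(k,m)+(t_k-t_m)\|w\|\qquad(k\ge m\ge0).$$

By (4.1) and (4.2), for $k>m\ge1$,

$$(c_k+c_m)B(k,m)=c_mB(k-1,m)+c_kB(k,m-1).$$

Since $z=J_c(z+cw)$, we have $\|x_k-z\|\le\|x_0-z\|+t_k\|w\|$, and hence $\|x_k-x_0\|\le B(k,0)$. Also $B(m,m)=0$. Induction on $k+m$ now gives $\|x_k-x_m\|\le B(k,m)$. As $d(n,n-1)=c_nK_n/2$, this proves (4.5).

The last assertion follows from (4.4) and (4.5), because $v_n$ belongs to the range of $A$ and $w$ is an arbitrary element of that range.

(ii) For each pair $N\ge k>m\ge1$, we construct a function $\varphi=\varphi_{km}$ on $\{0,\dots,N\}$. First prescribe

$$\varphi(m)=0,\quad \varphi(k)=d(k,m),\quad \varphi(k-1)=d(k-1,m),\quad \varphi(m-1)=d(k,m)-d(k,m-1).$$

These values are consistent when $k-1=m$. Call a pair of distinct indices $\{i,j\}$ *tight* if $|\varphi(i)-\varphi(j)|=d(i,j)$. By the strict triangle inequalities and (4.3), the prescribed function is $1$-Lipschitz for $d$. Its only tight pairs are $\{k,m\}$, $\{k,m-1\}$ and, when $k-1>m$, $\{k-1,m\}$.

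Extend $\varphi$ one index at a time. At a new index $i$, choose its value strictly between

$$\max_j\big(\varphi(j)-d(i,j)\big)\quad\text{and}\quad\min_j\big(\varphi(j)+d(i,j)\big),$$

where $j$ runs over the indices already treated. The strict triangle inequalities make this possible, and no new tight pair is created. By (4.1) and (4.2),

$$\frac{\varphi_{km}(k)-\varphi_{km}(k-1)}{c_k}=\frac{\varphi_{km}(m)-\varphi_{km}(m-1)}{c_m}. \tag{4.7}$$

Add one more function, $\varphi_{10}(i)=d(i,0)$, which is constant for $i\ge1$. Each of these functions has oscillation at most $1$. After subtracting constants, we may assume that they all take values in $[-\frac12,\frac12]$.

Fix $\beta\in(0,1)$. For $0\le i\le N$, let $x_i$ be the vector with coordinates $\beta^{k+m}\varphi_{km}(i)$, one for each of our functions, and with one extra coordinate equal to $\frac12$. Put $v_i=(x_{i-1}-x_i)/c_i$ for $i\ge1$.

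Let $i>j\ge1$. The coordinate $(i,j)$ of $x_i-x_j$ has modulus $\beta^{i+j}d(i,j)$. For any other coordinate $(k,m)$, either $\{i,j\}$ is not tight for $\varphi_{km}$, or $k+m=i+j+1$. Consequently, for $\beta$ close enough to $1$:

- The maximum norm of $x_i-x_j$ is attained only at the coordinate $(i,j)$. There $v_i-v_j$ vanishes, by (4.7).
- The norm $\|x_i\|=\frac12$ is attained only at the extra coordinate. There $v_i$ vanishes.

It follows that, for sufficiently small $h>0$, the assignments

$$T0=0,\qquad Tx_i=x_i-hv_i\quad(1\le i\le N)$$

preserve distances. Extend each coordinate of $T$ to a real $1$-Lipschitz function on the whole space. The resulting mapping is nonexpansive for the maximum norm.

The operator $A=(I-T)/h$ is Lipschitz and $m$-accretive, with $A0=0$ and $Ax_i=v_i$. Hence $x_i=J_{c_i}x_{i-1}$. Finally, the coordinate $(n,n-1)$ gives

$$\frac{\|x_n-x_{n-1}\|}{c_n}\ge\beta^{2N}\frac{d(n,n-1)}{c_n}=\beta^{2N}K_n\|x_0\|.$$

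It remains to take $\beta$ so close to $1$ that $\beta^{2N}\ge1-\varepsilon$. □

We next allow relaxation. The second alternative below covers all steps satisfying (b) of Theorem 1.2, without condition (c).

**Theorem 4.3.** *Let $A$ be $m$-accretive in any Banach space, let $p\in\Omega$, and suppose that $c_k\le c^*$ for all $k$. Let $a\in(0,\frac12]$, and assume that either $\inf\alpha_k\ge a$ or $\inf c_k\ge2ac^*$. Then every exact sequence satisfies*

$$\|x_n-J_{c^*}x_n\|\le\frac{48\,c^*\|x_0-p\|}{a^{3/2}\big(\sum_{k\le n}\alpha_kc_k^2\big)^{1/2}}$$

*whenever the denominator is positive.*

*Proof.* Replacing $A$ by $c^*A$ and $c_k$ by $c_k/c^*$, we may assume that $c^*=1$. Put $R=\|x_0-p\|$ and $\tau_n=\sum_{k\le n}\alpha_kc_k^2$. For $s>0$, define

$$\rho(s)=\sup\big\{\|x_n-J_cx_n\|:\ \tau_n\ge s,\ c\in\{1,c_{n+1}\}\big\},$$

with $\sup\emptyset=0$. Then $\rho\le2R$. We claim that

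$$\rho(s)\le\frac{24R}{\sqrt{as}}+(1-a)\,\rho\big((1-a)s\big). \tag{4.8}$$

This is clear if $as<2$. Otherwise, let $\tau_n\ge s$, and let $m$ be the least index with $\tau_m\ge(1-a)s$. Then $\tau_n-\tau_m\ge as-1\ge as/2$.

Apply Proposition 3.2 to $x_m,\dots,x_n$, with final parameter $c\in\{1,c_{n+1}\}$ and with $h$ equal to half the smallest parameter involved. Under either hypothesis, $a\le\alpha_j+\theta_j\le\frac32$, so $|1-\alpha_j-\theta_j|\le1-a$. Moreover, $r_j\le\rho((1-a)s)$ for $j>m$. Since $16\sqrt2<24$, this proves (4.8).

Iterating (4.8) gives

$$\rho(s)\le\frac{24R}{\sqrt{as}}\sum_{i\ge0}(1-a)^{i/2}\le\frac{48R}{a^{3/2}\sqrt s}.$$

Take $s=\tau_n$. □

**Corollary 4.4.** *Let $A$ be $m$-accretive in any Banach space, with $\Omega\ne\emptyset$. Assume (1.3), (1.4), and one of the following:*

(i) *$\alpha_n=1$ for all $n$;*

(ii) *$\sup c_n<\infty$, and either $\inf\alpha_n>0$ or $\inf c_n>0$.*

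*Then the sequence (1.2) satisfies $x_n-J_1x_n\to0$. If, in addition, $J_1$ maps bounded sets to relatively compact sets, the sequence converges strongly to a point of $\Omega$.*

*Proof.* By Lemma 2.2, we may take the sequence to be exact. In case (i), put $v_n=(x_{n-1}-x_n)/c_n$. Then $x_n=J_1(x_n+v_n)$, so $\|x_n-J_1x_n\|\le\|v_n\|\to0$ by Theorem 4.2. In case (ii), apply Theorem 4.3 with some $c^*\ge1$, and then (2.2).

Under the compactness assumption, a subsequence of $\{x_n\}$ converges in norm to a fixed point $q$ of $J_1$. Since $\|x_n-q\|$ is nonincreasing, the whole sequence converges to $q$. □

The last example shows that uniform convexity cannot simply be deleted from the first assertion of Theorem 3.3(i). It also shows that the bound on $\{c_n\}$ cannot be deleted from Corollary 4.4(ii).

**Example 4.5.** Let $S$ be the right shift on $\ell^1$. The operator

$$R_c=\big(I+c(I-S)\big)^{-1}=\frac1{1+c}\sum_{j\ge0}\Big(\frac c{1+c}\Big)^jS^j$$

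sends probability vectors to probability vectors whose coordinates are at most $1/(1+c)$. Let $\xi_0=\eta_0$ be a unit coordinate vector, with support $I_0$, and put

$$\eta_n=R_{c_n}\xi_{n-1},\qquad \xi_n=\tfrac12(\xi_{n-1}+\eta_n).$$

Choose $c_n\ge1$ successively, so large that $\eta_n$ has mass greater than $7/8$ on a finite set $I_n$ disjoint from $I_0,\dots,I_{n-1}$. For $n\ge1$, the vector $\xi_n$ is a convex combination of $\eta_0,\dots,\eta_n$ with weights at most $1/2$. Its mass on any $I_j$ is therefore at most $5/8$, and so $\|\xi_n-\eta_j\|_1\ge1/4$ for all $j$.

Give $X=\ell^1\times\mathbb R$ the norm $\max\{\|\xi\|_1,|s|\}$, and define

$$T(\xi,s)=\big(S\xi,\ \operatorname{dist}(\xi,\{0,\eta_0,\eta_1,\dots\})\big),\qquad A=I-T.$$

Then $T$ is nonexpansive, $A0=0$, and $J_{c_n}(\xi_{n-1},0)=(\eta_n,0)$. Thus $x_n=(\xi_n,0)$ is exact for $\alpha_n\equiv\frac12$, and (1.4) holds. However, $\|Ax_n\|\ge1/4$ for $n\ge1$. Since $A$ is $2$-Lipschitz and $AJ_1=I-J_1$, we have $\|Ax\|\le3\|x-J_1x\|$. Hence $\|x_n-J_1x_n\|\ge1/12$ for all $n\ge1$.

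We do not know whether (1.4) implies $x_n-J_1x_n\to0$ in every Banach space when $\{c_n\}$ is bounded and $\inf\alpha_n=\inf c_n=0$.
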